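# Sharp Rates for Preconditioned Functional Gradient Flow beyond the Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned functional gradient flow (PFG) moves particles along a fitted approximation of the Wasserstein gradient. Dong, Wang, Lin and Zhang proved that it converges linearly in KL divergence if the fit has relative squared error $\epsilon<1$ and the target satisfies a log-Sobolev inequality. We remove the log-Sobolev assumption and find the rates that take the place of the linear one. The KL divergence tends to zero for every positive $C^1$ target density. For log-concave targets it is $O(t^{-q})$, where $q=\sqrt{1-\epsilon}$, with an explicit dimension-free bound. For possibly non-convex potentials that grow like $|x|^\alpha$, $0<\alpha<2$, the worst-case exponent is exactly $\alpha q/(1-q+\alpha q)$. Both exponents are optimal among flows with relative error $\epsilon$. In particular, an arbitrarily small relative error can turn exponential convergence into convergence slower than $1/t$. We also obtain the optimal constant in the log-Sobolev case, and give two modifications of PFG that avoid the slow rates.

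## 1 Introduction

Bayesian computation often requires samples from a density $p_*$ that is known only up to a constant. Particle-based variational inference (VI) produces them by deterministic transport. Particles follow $dX_t=g(t,X_t)\,dt$, and their density evolves by

$$\partial_t p(t,x)=-\nabla\cdot\big(p(t,x)\,g(t,x)\big). \tag{1}$$

The velocity is chosen to reduce

$$D(t)=\int p(t,x)\ln\frac{p(t,x)}{p_*(x)}\,dx .$$

The steepest direction involves the unknown score of the particles, so it has to be estimated. Stein variational gradient descent (SVGD) does this with a kernel (Liu & Wang, 2016). The PFG method of Dong et al. (2023) does it by least squares over a general function class, in a norm given by a preconditioner $H$.

The main theorem of Dong et al. assumes that the fit has relative squared error at most $\epsilon<1$ and that $p_*$ satisfies a log-Sobolev inequality (LSI) with constant $\mu$. Under further regularity conditions it gives

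$$D(t)\le \exp\big(-(1-\epsilon)\mu t/\lambda_{\max}(H)\big)\,D(0). \tag{2}$$

An LSI forces sub-Gaussian tails, so Eq. (2) excludes targets as simple as the logistic distribution. For the exact gradient flow there are standard ways around this. One can use the decay of the $\chi^2$ divergence, the maximum principle, or, for log-concave targets, the monotonicity of the Wasserstein distance. None of these survives a relative error, because the fitted field may push a small amount of mass far into the tails while $D$ decreases.

Our approach is to measure how much outward motion each unit of dissipated KL divergence can pay for. This gives a monotone quantity that combines $D$ with a Wasserstein distance. We then build self-similar flows that show the accounting cannot be improved.

**Contributions.** We keep the algorithm and the approximation assumption of Dong et al., and prove the following, with $q=\sqrt{1-\epsilon}$.

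| Target | Dong et al. (2023) | This paper |
|---|---|---|
| no isoperimetry | $D$ decreases | $D(t)\to0$ |
| log-concave | no rate without LSI | $O(t^{-q})$, dimension-free |
| tail index $\alpha\in(0,2)$ | no rate without LSI | $t^{-\alpha q/(1-q+\alpha q)+o(1)}$ |
| LSI | $e^{-(1-\epsilon)\mu t/\lambda_{\max}(H)}$ | $e^{-2(1-\epsilon)\mu_H t}$, with $\mu_H\ge\mu/\lambda_{\max}(H)$ |

All three rates have matching lower bounds. The last row is an elementary sharpening, and the main results are the other three. Like Eq. (2), they concern continuous time and infinitely many particles.

## 2 Analysis

**Notations.** We write $p_*=e^{-U}$, $p_t=p(t,\cdot)$ and $g_t=g(t,\cdot)$. The Euclidean norm is $|\cdot|$, and $H$ is a fixed symmetric positive definite matrix. For vector fields, $\langle f,f'\rangle=\mathbb E_{p_t}[f^\top Hf']$ and $\|f\|^2=\langle f,f\rangle$, where the time is clear from context. The preconditioned descent direction is

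$$v_t=H^{-1}\nabla\ln(p_*/p_t).$$

The Wasserstein distance $W_2$ uses the cost $(x-y)^\top H(x-y)$.

### 2.1 Functional Gradients with Relative Error

By Proposition 1 of Dong et al., the PFG velocity for a function class $\mathcal F_t$ is

$$g_t\in\arg\min_{f\in\mathcal F_t}\|f-v_t\|^2. \tag{3}$$

We use two standing assumptions.

**[B₁]** (Regularity) $U\in C^1(\mathbb R^d)$. The probability densities $p(t,x)>0$ are locally Lipschitz on $[0,\infty)\times\mathbb R^d$ and solve Eq. (1) in the sense of distributions. Moreover, $0<D(0)<\infty$ and $\int_0^T\|g_t\|^2dt<\infty$ for all $T$.

**[B₂]** ($\epsilon$-approximation) There is $\epsilon\in[0,1)$ such that, for almost every $t$, the class $\mathcal F_t$ is closed under scalar multiplication, Eq. (3) holds, and $\|g_t-v_t\|^2\le\epsilon\|v_t\|^2<\infty$.

Assumption [B₁] says what we mean by a solution. It does not require the uniform smoothness of $\ln p_t$ imposed by Dong et al. Assumption [B₂] is their approximation condition [A₃], together with the scaling property in their [A₁].

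We allow the class to change with time. This also covers incomplete training: if the optimizer returns any field with relative error at most $\epsilon$ and its scale is then refitted, [B₂] holds with $\mathcal F_t$ the line through that field.

**Proposition 1.** *Under [B₁] and [B₂], $D$ is locally absolutely continuous, and for almost every $t$,*

$$-D'(t)=\langle v_t,g_t\rangle=\|g_t\|^2\ge q^2\|v_t\|^2,\qquad q=\sqrt{1-\epsilon}. \tag{4}$$

### 2.2 Convergence Analysis

**Convergence to equilibrium.** Monotonicity of $D$ does not imply that its limit is zero, since a vanishing amount of mass could carry entropy to infinity. Our first theorem rules this out without any moment or isoperimetric condition.

**Theorem 1.** *Under [B₁] and [B₂], $D(t)\to0$ as $t\to\infty$.*

**Convergence rate.** For non-convex potentials we use a condition that constrains $U$ only at infinity.

**[B₃]** (Tail index $\alpha>0$) $U(x)\to\infty$ as $|x|\to\infty$, the gradient $\nabla U$ has at most polynomial growth, and

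$$\liminf_{|x|\to\infty}\frac{x\cdot\nabla U(x)}{U(x)}\ge\alpha .$$

For example, $(1+|x|^2)^{\alpha/2}$ plus any compactly supported $C^1$ function has tail index $\alpha$. For $\alpha<2$ these targets satisfy no LSI, and for $\alpha<1$ they satisfy no Poincaré inequality. Define

$$\beta_*=\frac{\alpha q}{1-q+\alpha q}.$$

**Theorem 2.** *Assume [B₁] and [B₂].*

*(a) Suppose that $\mathrm{KL}(p\|p_*)\le\frac1{2\mu_H}\mathbb E_p|H^{-1/2}\nabla\ln(p/p_*)|^2$ for all $p$. Then*

$$D(t)\le e^{-2(1-\epsilon)\mu_Ht}\,D(0).$$

*(b) Suppose that $p_*$ is log-concave and $p_0$ has a finite second moment. Then*

$$D(t)\le D(0)\left(1+\frac{q\,D(0)\,t}{W_2^2(p_0,p_*)}\right)^{-q}.$$

*(c) Suppose that [B₃] holds and $p_0$ has a finite second moment. Then for every $\beta<\beta_*$,*

$$D(t)\le C(1+t)^{-\beta},$$

*where $C$ depends only on $p_*,H,\alpha,\epsilon,\beta$, $D(0)$ and that second moment.*

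A $\mu$-LSI gives $\mu_H\ge\mu/\lambda_{\max}(H)$, so part (a) at least doubles the exponent in Eq. (2). For $p_*=\mathcal N(0,\Sigma)$ and $H=\Sigma^{-1}$ we have $\mu_H=1$, and the gain is twice the condition number of $\Sigma$. In parts (b) and (c), the approximation error changes the power of $t$.

### 2.3 Optimality

**Theorem 3.** *Let $0<\epsilon<1$ and $H=I$.*

*(a) There is a flow satisfying [B₁] and [B₂], with a Gaussian target on $\mathbb R^2$, for which Theorem 2(a) is an equality at all times.*

*(b) Let $d\ge1$ and $0<\alpha<2$. Let $p_*=e^{-U}$ be any target with $U\in C^1$ and*

$$\nabla U(x)=\alpha|x|^{\alpha-2}x+o(|x|^{\alpha-1})\qquad(|x|\to\infty). \tag{5}$$

*For every $\beta>\beta_*$ there are $c>0$ and a flow satisfying [B₁] and [B₂] such that*

$$D(t)\ge c(1+t)^{-\beta}\qquad\text{for all }t\ge0 .$$

*Its initial density is the convolution of $p_*$ with a compactly supported probability measure.*

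Eq. (5) implies [B₃]. Hence $\beta_*$ is the exact worst-case exponent for each of these targets individually.

**Example 1.** Let $p_*\propto\exp(-\sqrt{1+|x|^2})$. This target is log-concave, with $\alpha=1$ and $\beta_*=q$, so the exponent in Theorem 2(b) is optimal.

Every density in the construction is a mixture of translates of $p_*$. The bounds $|\nabla p_*|,|\nabla^2p_*|\le Cp_*$ pass to such mixtures, so $\nabla\ln p_t$ is Lipschitz uniformly in time. We also have $p_0\le Cp_*$.

Log-concave targets satisfy a Poincaré inequality (Bobkov, 1999), so the exact gradient flow from this $p_0$ converges exponentially. Taking $q<\beta<1$ in Theorem 3 gives an $\epsilon$-approximate flow from the same $p_0$ that is slower than $1/t$, however small $\epsilon$ is.

The flows in Theorem 3 use classes that vary with time. They show that no better rate follows from the size of the fitting error. We do not know whether exact minimization over one fixed class guarantees more.

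## 3 PFG for Targets with Heavy Tails

The slow flows feed the second moment of the particles. We describe two ways of preventing the resulting loss.

**Function class.** Add to the network a skip connection $x\mapsto cx$ with one trainable scalar $c$. The fitting error is then orthogonal to the field $x$, and the exponent no longer depends on $\epsilon$ or $\alpha$.

**Proposition 2.** *In the setting of Theorem 2(c), suppose each $\mathcal F_t$ is closed under $f\mapsto f+cx$ for all $c\in\mathbb R$. Then $D(t)\le C\ln t/t$ for $t\ge2$.*

**Choice of $H$.** A preconditioner that depends on position restores the linear rate. Let $U_+=\max(U,0)$ and

$$H(x)=\omega(x)^{-1}I,\qquad \omega(x)=1+\frac{|x|^2}{1+U_+(x)}.$$

**Proposition 3.** *Assume [B₃], and assume [B₁] and [B₂] with $v_t$ and $\|\cdot\|$ defined by this $H(x)$. Then $D(t)\le e^{-c(1-\epsilon)t}D(0)$, where $c>0$ depends only on $p_*$.*

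Here the relative error is measured in the new norm, which is also the norm used for training.

## 4 Related Works

**Learned velocity fields.** The closest result is Theorem 1 of Dong et al. (2023). Ilin et al. (2025) prove dissipation estimates for score-based transport. Their Cauchy–Schwarz bound amounts to Eq. (4) with $1-\sqrt\epsilon$ in place of $q^2$, without refitting the scale, and their KL rate assumes an LSI. Cheng et al. (2023) work in discrete time without isoperimetry. They bound the score divergence of the time-averaged law under an additive error condition. Zhang et al. (2024) prove stationarity bounds for a smoothed objective. We know of no earlier KL rate under [B₂] without an LSI, and no earlier lower bound of the type in Theorem 3(b).

**Kernel methods.** He et al. (2026) obtain finite-particle Fisher information bounds for regularized SVGD under a source condition. Chizat et al. (2026) prove local rates for mean-field SVGD. These results use the structure of the kernel and do not apply to general fields satisfying [B₂].

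**The exact gradient flow.** For $\epsilon=0$, the $1/t$ rate for log-concave targets is a classical consequence of displacement convexity (Otto & Villani, 2000; Ambrosio et al., 2008). Weakly confining potentials were treated by Toscani & Villani (2000), who balance dissipation against slowly growing moments, and by Röckner & Wang (2001). Our Lemma 4 uses the drift and local Poincaré argument of Bakry et al. (2008). Proposition 3 rests on a weighted LSI of a known type (Wang, 2008; Cattiaux et al., 2011), which we prove under [B₃] for completeness.

**Greedy approximation.** Pairing a decreasing error with a growing norm is an idea from the analysis of greedy algorithms (DeVore & Temlyakov, 1996; Temlyakov, 2000). Here the exact exponent comes from a one-sided form of the inequality of Buzano (1974). The skip connection plays the role of the rescaling step in the relaxed greedy algorithm (Jones, 1992).

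## 5 Conclusion

A relative error below one suffices for PFG to converge in KL divergence on every positive $C^1$ target. Under an LSI, the error costs exactly a factor $1-\epsilon$ in the worst-case rate. For tails like $e^{-|x|^\alpha}$ with $\alpha<2$, it makes the worst-case rate polynomial, with exponent $\beta_*$.

Time discretization and finitely many particles are not treated here. The first needs additional hypotheses, since explicit Euler steps can fail even for the exact gradient (Xu & Li, 2024).

## A Proofs

The change of variables $x\mapsto H^{1/2}x$ preserves $D$, log-concavity and [B₁]–[B₃]. We therefore take $H=I$, except in A.7. We write $r=p/p_*$ and $\Phi(r)=r\ln r-r+1$, so that $D=\int\Phi(r)\,dp_*$. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1

By [B₂], the function $s\mapsto\|sg_t-v_t\|^2$ is minimized at $s=1$, so $\langle v_t,g_t\rangle=\|g_t\|^2$. Hence

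$$\|g_t\|^2=\|v_t\|^2-\|v_t-g_t\|^2\ge q^2\|v_t\|^2.$$

In particular, $\|v_t\|\|g_t\|$ is locally integrable. It remains to prove the chain rule, which we need in a more general form.

For an interval $J\subset(0,\infty)$, put

$$\Phi_J(r)=\int_1^r(r-s)\,\mathbf 1_J(s)\,\frac{ds}s .$$

This function is nonnegative, it increases with $J$, and $\Phi_{(0,\infty)}=\Phi$.

**Lemma 1.** *For every $J$ and $T$,*

$$\int\Phi_J(r_T)\,dp_*=\int\Phi_J(r_0)\,dp_*-\int_0^T\mathbb E_{p_t}\big[\mathbf 1_J(r_t)\,v_t\cdot g_t\big]\,dt .$$

*Proof.* Take smooth compactly supported cutoffs $\chi_n(x)=\chi(x/n)\uparrow1$ with

$$|\nabla\chi_n(x)|\le C\,\mathbf 1_{|x|\ge n}/(1+|x|). \tag{6}$$

First let $J$ be compact, so that $\Phi_J'$ is bounded and Lipschitz. The derivative $\partial_tp$ is locally bounded and $pg$ is locally integrable. By mollification we may therefore test Eq. (1) on $[0,T]$ against $\chi_n\Phi_J'(r)$. This gives

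$$\Big[\int\chi_n\Phi_J(r_t)\,dp_*\Big]_0^T=\int_0^T\mathbb E_{p_t}\big[-\chi_n\mathbf 1_J(r_t)\,v_t\cdot g_t+\Phi_J'(r_t)\,\nabla\chi_n\cdot g_t\big]dt .$$

Let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. The term containing $\nabla\chi_n$ vanishes. For general $J$, exhaust it by compact intervals and use the same two convergence theorems. ∎

The case $J=(0,\infty)$ completes the proof of Proposition 1.

### A.2 Proof of Theorem 1

Eq. (4) gives

$$\int_0^\infty\mathbb E_{p_t}\big[|v_t||g_t|\big]dt\le D(0)/q,\qquad\int_0^\infty\|v_t\|^2dt\le D(0)/q^2 .$$

Apply Lemma 1 with $J=(N,\infty)$, $N\ge e^2$, for which $\Phi_J(r)=(r\ln(r/N)-r+N)\mathbf 1_{r>N}$. We obtain

$$\sup_t\int\Phi_J(r_t)\,dp_*\le\int\Phi_J(r_0)\,dp_*+\int_0^\infty\mathbb E_{p_t}\big[|v_t||g_t|\mathbf 1_{r_t>N}\big]dt .$$

The right side tends to zero as $N\to\infty$, by dominated convergence. For $r\ge N^2$ we have $\max(r,\Phi(r))\le r\ln r\le4\Phi_J(r)$. Thus both $\{r_t\}$ and $\{\Phi(r_t)\}$ are uniformly integrable under $p_*$.

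On a ball $B$, the density $p_*$ is bounded above and below by positive constants. The $L^1$ Poincaré inequality on $B$ therefore gives

$$\int_B|r-\bar r_B|\,dp_*\le C_B\int_B|\nabla r|\,dp_*\le C_B\|v\|,\qquad \bar r_B=\frac{p(B)}{p_*(B)}. \tag{7}$$

Choose $t_n\to\infty$ with $\|v_{t_n}\|\to0$. Pass to a subsequence along which the averages of $r_{t_n}$ over the unit ball converge to some $\ell$. By Eq. (7), $r_{t_n}\to\ell$ in $L^1$ on every larger ball, and hence in $p_*$-measure.

Uniform integrability of $\{r_t\}$ forces $\ell=1$. Uniform integrability of $\{\Phi(r_t)\}$ then gives $D(t_n)\to0$. Since $D$ is nonincreasing, the theorem follows. ∎

### A.3 Proof of Theorem 2(a) and (b)

For (a), Eq. (4) gives $D'\le-2q^2\mu_HD$, and we integrate.

For the other parts, $p_0$ has a finite second moment. We use two facts from Ambrosio et al. (2008). Let $\sigma$ be a probability measure with a finite second moment, and let $T_t$ be the optimal map from $p_t$ to $\sigma$. Set $u_t(x)=x-T_t(x)$ and $W(t)=W_2(p_t,\sigma)=\|u_t\|$.

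* Under [B₁], $W$ is locally absolutely continuous and $(W^2)'=2\langle u_t,g_t\rangle$ for almost every $t$ (Theorems 8.3.1 and 8.4.7, Remark 8.4.8).
* If $\sigma=p_*$ is log-concave and $\|v_t\|<\infty$, then $D(t)\le-\langle u_t,v_t\rangle$ (Section 10.1.1 and Theorem 10.4.9).

**Lemma 2.** *Let $\sigma$ be $p_*$ or $\delta_0$. Let $a>0$ and $b\ge0$, with $q<1$ if $b>0$. Suppose that for almost every $t$,*

$$aD(t)\le-\langle u_t,v_t\rangle+b\|v_t\| . \tag{8}$$

*Put $\rho=W+2b/(1-q)$, with $\rho=W$ if $b=0$, and put $\theta=aq/(1-q+aq)$. Then*

$$D(t)\le D(0)\Big(1+\frac{a^2q^2D(0)\,t}{\theta\,\rho(0)^2}\Big)^{-\theta}.$$

*Proof.* It suffices to work on the interval where $D>0$. There $W>0$ as well.

For unit vectors $e,e'$ in a real Hilbert space,

$$4\langle u,e\rangle\langle u,e'\rangle\le\langle u,e+e'\rangle^2\le2\|u\|^2(1+\langle e,e'\rangle).$$

Apply this to the directions of $-v$ and $g$, and use Eq. (4):

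$$-\langle u,v\rangle\langle u,g\rangle\le\frac{W^2}2\big(\|v\|\|g\|-\langle v,g\rangle\big)\le\frac{1-q}{2q}W^2\|g\|^2 .$$

We have $W'=\langle u,g\rangle/W\le\|g\|$. If $W'>0$, multiplying Eq. (8) by $W'$ yields

$$aDW'\le\Big(\frac{1-q}{2q}W+\frac bq\Big)\|g\|^2=\frac{1-q}{2q}\,\rho\,(-D').$$

If $W'\le0$, this inequality holds trivially. Since $1/\theta-1=(1-q)/(aq)$, it says that

$$\rho^2D^{1/\theta-1}\ \text{ is nonincreasing.}$$

Eq. (8) also gives $aD\le\rho\|v\|$, so $-D'\ge a^2q^2D^2/\rho^2$. Therefore

$$\big(D^{-1/\theta}\big)'\ge\frac{a^2q^2}{\theta\,\rho^2D^{1/\theta-1}}\ge\frac{a^2q^2}{\theta\,\rho(0)^2D(0)^{1/\theta-1}} .$$

Integrating proves the lemma. ∎

Part (b) is the case $\sigma=p_*$, $a=1$, $b=0$, in which $\theta=q$.

### A.4 Proof of Theorem 2(c)

We will verify Eq. (8) with $\sigma=\delta_0$, that is, with $u(x)=x$.

Integrating [B₃] along rays gives $U(x)\ge c|x|^{\alpha/2}$ for large $|x|$. Hence $p_*$ is bounded and has all moments, and $\ln(2+|x|)=o(U(x))$.

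Let $\Lambda(x)=x\cdot\nabla U(x)-d$, which is bounded below. For locally Lipschitz $f\ge0$ with $f$ and $|x||\nabla f|$ in $L^1(p_*)$,

$$\int\Lambda f\,dp_*=\int x\cdot\nabla f\,dp_* . \tag{9}$$

This follows from $\nabla\cdot(xp_*)=-\Lambda p_*$, by integrating by parts against $\chi_nf$ and letting $n\to\infty$.

**Lemma 3.** *Let $h\ge0$ be locally Lipschitz with $\int h\,dx\le2$. Suppose $|\nabla h|\le(1+|\nabla U|)h+\zeta$ almost everywhere, where $\zeta\ge0$. Then*

$$\int h\ln(1+h)\,dx\le C\int h\ln(2+|x|)\,dx+C\int\zeta\,dx .$$

*Proof.* Let $Q$ be a unit cube with $m=\int_Qh>0$. Put $z=\int_Q\zeta$ and $A=2+\sup_Q|\nabla U|$. The Sobolev embedding $W^{1,1}(Q)\subset L^{1+1/d}(Q)$ gives

$$\int_Qh^{1+1/d}\le C(Am+z)^{1+1/d}.$$

Using $\ln(1+h)\le d\ln(1+h^{1/d})$, Jensen's inequality and $m\le2$, we get

$$\int_Qh\ln(1+h)\le dm\ln\Big(1+\frac1m\int_Qh^{1+1/d}\Big)\le Cm\ln\Big(A+\frac zm\Big)\le Cm\ln A+Cz .$$

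By the polynomial growth of $\nabla U$, we have $\ln A\le C\ln(2+|x|)$ on $Q$. Sum over a tiling of $\mathbb R^d$. ∎

**Lemma 4.** *Assume [B₃] and let $0<a<\alpha$. There is $b<\infty$ with the following property. For every positive, locally Lipschitz density $p$ with a finite second moment and $v=\nabla\ln(p_*/p)\in L^2(p)$,*

$$a\,\mathrm{KL}(p\|p_*)\le-\langle x,v\rangle+b\|v\| ,$$

*where the inner product and norm are those of $L^2(p)$.*

*Proof.* We first bound the KL divergence by a weighted $L^1$ distance. We have $\Phi(r)\le1-r$ for $r\le1$, and $\Phi(r)\le(r-1)\ln r$ for $r\ge1$.

Let $h=(r-1)_+p_*$. Where $h>0$,

$$\ln r=U+\ln(p_*+h)\le U_++C+\ln(1+h).$$

Moreover, $|\nabla h|\le h|\nabla U|+p_*|\nabla r|$ and $\int|\nabla r|\,dp_*\le\|v\|$. Lemma 3 therefore gives

$$\mathrm{KL}(p\|p_*)\le\int\psi\,|r-1|\,dp_*+C\|v\|,\qquad\psi=U_++C\ln(2+|x|). \tag{10}$$

Let $\bar\psi=\int\psi\,dp_*$. Since $(\psi+\bar\psi)/U\to1$ at infinity, [B₃] provides a ball $B$ with $p_*(B)\ge1/2$ such that

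$$a(\psi+\bar\psi)\le\Lambda+C\mathbf 1_B .$$

Put $\bar r=\bar r_B\le2$. Using $|1-\bar r|\le\int|r-\bar r|\,dp_*$ and then Eq. (7),

$$a\int\psi|r-1|\,dp_*\le a\int(\psi+\bar\psi)|r-\bar r|\,dp_*\le\int\Lambda|r-\bar r|\,dp_*+C\|v\| .$$

Eq. (9) applies to $|r-\bar r|$, because $\int|x||\nabla r|\,dp_*\le\|x\|\|v\|<\infty$. It gives

$$\int\Lambda|r-\bar r|\,dp_*=\int x\cdot\nabla r\,dp_*-2\int_{r<\bar r}x\cdot\nabla r\,dp_* .$$

The first integral on the right equals $-\langle x,v\rangle$. In the second, $p\le2p_*$ on the domain of integration. By Cauchy–Schwarz its absolute value is at most $(2\,\mathbb E_{p_*}|x|^2)^{1/2}\|v\|$. Substituting into Eq. (10) proves the lemma. ∎

Now apply Lemma 2 with $\sigma=\delta_0$ and the constants of Lemma 4. As $a\uparrow\alpha$, the exponent $\theta$ tends to $\beta_*$. If $\epsilon=0$, first replace it by a small positive number, which preserves [B₂], and use the continuity of $\beta_*$ in $\epsilon$. This proves (c). ∎

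### A.5 Proof of Theorem 3

**Part (a).** Let $p_*=\mathcal N(0,I/\mu)$ and $p_t=\mathcal N(m_t,I/\mu)$ with $m_0\neq0$. Then $\mu_H=\mu$, $v_t=-\mu m_t$ and $D=\mu|m_t|^2/2$.

Let $O$ be the rotation by the angle $\arccos q$, and set $\dot m_t=g_t=qOv_t$. This field is the projection of $v_t$ onto the line through $Ov_t$, and its relative squared error is $\epsilon$. By Eq. (4), $D'=-q^2\mu^2|m_t|^2=-2(1-\epsilon)\mu D$.

**Part (b).** We construct a path of densities, indexed by $\tau$, whose velocity makes an angle with $v$ of cosine at least $q$. We then reparametrize time.

Choose $\tilde q\in(q,1)$ such that $\tilde\beta:=\alpha\tilde q/(1-\tilde q+\alpha\tilde q)\le\beta$. Eq. (5) implies $U(x)\sim|x|^\alpha$ and $|\nabla U(x)|\le C(1+|x|)^{\alpha-1}$. In particular, $p_*$ and $\nabla p_*$ are bounded.

*Step 1: the profile.* Set

$$\gamma=\frac{2-\alpha}{1-\tilde q+\alpha\tilde q},\qquad\kappa=1-\gamma(1-\tilde q),\qquad k=\alpha(1+\gamma\tilde q).$$

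Direct calculation gives

$$k-2\kappa=\gamma(1-\tilde q)>0,\qquad k-\alpha\kappa=\alpha\gamma,\qquad\frac{k-\alpha}{2-\alpha}=\tilde\beta .$$

Define $y(s)\ge0$ by

$$y(s)^{2-\alpha}=(2-\alpha)\int_0^se^{(2-\alpha)\kappa s'}ds'.$$

This function is increasing, with $y(0)=0$ and $y'=\kappa y+y^{\alpha-1}$ for $s>0$.

Let $S$ be exponential with rate $k$, and put $M_j=\mathbb E\,y(S)^j$. These moments are finite for $\alpha-2<j\le2$, because $y(s)\asymp s^{1/(2-\alpha)}$ near zero and $2\kappa<k$.

For $j\in\{2,\alpha\}$, Fubini's theorem gives $\mathbb E(y^j)'(S)=kM_j$. These two identities read

$$2M_\alpha=\gamma(1-\tilde q)M_2,\qquad\Gamma:=M_{2\alpha-2}=\gamma M_\alpha .$$

Since $y-y'=\gamma(1-\tilde q)y-y^{\alpha-1}$, they imply

$$\mathbb E\,(y-y')^2(S)=\Gamma,\qquad-\mathbb E\big[(y-y')\,y^{\alpha-1}\big](S)=\tilde q\,\Gamma . \tag{11}$$

*Step 2: the path.* Let $X\sim p_*$. Let $\Theta$ have a $C^1$ density with finite Fisher information, supported within distance $\delta<1/2$ of a unit vector. Take $X,\Theta,S$ independent.

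Fix $K\ge1$ and $\tau_0\ge1$. For $\tau\ge\tau_0$, write $R=e^\tau$, $\xi=\min(\tau-\tau_0,1)$ and $y=y((S-\tau)_+)$. Define

$$Y=\min(y,K)+\xi\,(y-K)_+,\qquad Z_\tau=RY\Theta,\qquad N=X+Z_\tau .$$

Let $p^\tau$ be the density of $N$. The truncation makes $Z_{\tau_0}$ bounded. So $p^{\tau_0}$ has the required form, and its KL divergence is finite by convexity.

The paths $\tau\mapsto Z_\tau$ are locally absolutely continuous, with $\dot Z_\tau=RV\Theta$ and $V=Y+dY/d\tau$. Thus $p^\tau$ solves the continuity equation with velocity

$$w(x)=\mathbb E[\dot Z_\tau\mid N=x].$$

Let $m=\mathbb P(S>\tau)=R^{-k}$. Write $\mathbb P^\circ$ and $\mathbb E^\circ$ for conditioning on $S>\tau$. Under $\mathbb P^\circ$, the variable $S-\tau$ is again exponential with rate $k$.

On $\{0<y<K\}$ we have $Y=y$ and $V=y-y'$. On $\{y>K\}$ we have $|V|+Y^{\alpha-1}\le Cy$. In particular, $\mathbb E|\dot Z_\tau|^2$ is locally bounded in $\tau$. It follows that $p^\tau(x)=\mathbb E\,p_*(x-Z_\tau)$ is positive and locally Lipschitz in $(\tau,x)$.

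Put $G=\alpha Y^{\alpha-1}|\Theta|^{\alpha-2}\Theta$. By Eq. (11) and $M_2<\infty$, as $K\to\infty$ and $\delta\to0$,

$$\mathbb E^\circ|V\Theta|^2\to\Gamma,\qquad\mathbb E^\circ|G|^2\to\alpha^2\Gamma,\qquad-\mathbb E^\circ[V\Theta\cdot G]\to\alpha\tilde q\,\Gamma, \tag{12}$$

uniformly in $\tau$ and $\tau_0$.

*Step 3: the gradient along the path.* Let $\nu$ be the density of $N$ under $\mathbb P^\circ$. Then $p^\tau=(1-m)p_*+m\nu$, and so

$$v=-\lambda\,(\nabla U+\nabla\ln\nu),\qquad\lambda=m\nu/p^\tau\in[0,1].$$

For fixed $K$ and $\Theta$, we claim the following three limits as $R\to\infty$, uniformly in $\xi\in[0,1]$.

(i) $R^{1-\alpha}\nabla\ln\nu(N)\to0$ in $L^2(\mathbb P^\circ)$.

The Fisher information $\mathcal J(f)=\int|\nabla f|^2/f$ is convex and translation invariant. Given $S$, the law of $N$ is a mixture of translates of $p_*$. It is also a mixture of translates of the law of $RY\Theta$. Hence, for any $j$ with $\max(0,2-2\alpha)<j<2-\alpha$,

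$$\mathcal J(\nu)\le C\,\mathbb E^\circ\min\big(1,(RY)^{-2}\big)\le CR^{-j}\,\mathbb E^\circ Y^{-j}\le CR^{-j}(1+M_{-j})=o(R^{2\alpha-2}).$$

(ii) $R^{1-\alpha}\nabla U(N)-G\to0$ in $L^2(\mathbb P^\circ)$.

For fixed values of $X$, $\Theta$ and $S-\tau$, the convergence follows from Eq. (5). It is uniform in $\xi$, because $Y\in[\min(y,K),y]$. Both terms are dominated by the square-integrable variable $C(1+|X|)(1+y+y^{\alpha-1})$. For $\alpha<1$, this domination uses $1+|Z_\tau|\le(1+|X|)(1+|N|)$.

(iii) $\lambda(N)\to1$ in $\mathbb P^\circ$-probability.

Indeed, $\nu(1-\lambda)\le p_*/m$, and the tails of $p_*$ decay faster than any power. Therefore

$$\mathbb E^\circ[1-\lambda(N)]\le\mathbb P^\circ\big(|N|\le\sqrt R\big)+R^k\,p_*\big(|x|>\sqrt R\big)\to0 .$$

These limits and the domination of $G$ give $R^{1-\alpha}v(N)+G\to0$ in $L^2(\mathbb P^\circ)$. Since $\dot Z_\tau=0$ when $S<\tau$, we conclude that

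$$\begin{aligned}
\langle w,v\rangle&=\mathbb E[\dot Z_\tau\cdot v(N)]=mR^{\alpha}\big(-\mathbb E^\circ[V\Theta\cdot G]+o(1)\big),\\
\|v\|^2&=m\,\mathbb E^\circ\big[\lambda\,|\nabla U+\nabla\ln\nu|^2(N)\big]\le mR^{2\alpha-2}\big(\mathbb E^\circ|G|^2+o(1)\big),\\
\|w\|^2&\le\mathbb E|\dot Z_\tau|^2=mR^2\,\mathbb E^\circ|V\Theta|^2 .
\end{aligned}$$

Recall that $\tilde q>q$. By Eq. (12), we can choose first $K$ and $\Theta$, and then $\tau_0$, so that for almost every $\tau\ge\tau_0$,

$$\langle w,v\rangle\ge q\|w\|\|v\|,\quad\langle w,v\rangle\ge cmR^\alpha,\quad\|v\|^2\le CmR^{2\alpha-2},\quad\|w\|^2\le CmR^2 . \tag{13}$$

*Step 4: the time change.* Define $t(\tau_0)=0$ and $dt/d\tau=\|w\|^2/\langle w,v\rangle$. By Cauchy–Schwarz and Eq. (13),

$$cR^{2-\alpha}\le\frac{\langle w,v\rangle}{\|v\|^2}\le\frac{dt}{d\tau}\le CR^{2-\alpha}.$$

Thus $\tau\mapsto t$ is locally bi-Lipschitz onto $[0,\infty)$, and $R^{2-\alpha}\le C(1+t)$.

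In the new time variable, the velocity is $g=\langle w,v\rangle\,w/\|w\|^2$. It solves Eq. (3) with $\mathcal F_t=\mathbb Rw$. The first inequality in Eq. (13) gives $\|g-v\|^2\le\epsilon\|v\|^2$, so [B₁] and [B₂] hold.

Finally, Proposition 1 and $D\ge0$ give

$$D(t)\ge\int_{\tau(t)}^\infty\langle w,v\rangle\,d\tau\ge cR^{\alpha-k}\ge c(1+t)^{-\tilde\beta}\ge c(1+t)^{-\beta}.\qquad∎$$

### A.6 Proof of Proposition 2

Optimality of $g_t$ in the direction $x$ gives $\langle x,g_t\rangle=\langle x,v_t\rangle$. Let $M(t)=\mathbb E_{p_t}|x|^2$, and take $a,b$ from Lemma 4. While $D>0$,

$$M'=2\langle x,v\rangle\le2\big(b\|v\|-aD\big)\le\frac{b^2\|v\|^2}{2aD}\le\frac{b^2}{2aq^2}\cdot\frac{-D'}D .$$

With $z=D(0)/D\ge1$, this gives $M\le M(0)+C\ln z$.

Lemma 4 also gives $aD\le(\sqrt M+b)\|v\|$. By Eq. (4), it follows that $z'\ge c/(1+\ln z)$, and hence $z\ln z\ge ct$. For $t\ge2$, either $z\ge t$ or $z\ge ct/\ln t$. ∎

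### A.7 Proof of Proposition 3

Now $\|v\|^2=4\int\omega|\nabla\sqrt r|^2dp_*$. The proof of Proposition 1 applies with $v\cdot g$ replaced by $v^\top H(x)g$. The cutoff term still vanishes, by Eq. (6) and $\sqrt\omega\le1+|x|$. It therefore suffices to show that $D\le C\|v\|^2$.

Put $\psi_0=1+U_+$, and choose a ball $B$ with $\frac\alpha2\psi_0\le\Lambda+C\mathbf 1_B$. Let $\ell$ be the $p_*$-average of $\sqrt r$ over $B$. Set $f=|\sqrt r-\ell|$ and $f_n=\min(f,n)$.

Apply Eq. (9) to $f_n^2$, and then use Young's inequality and the $L^2$ Poincaré inequality on $B$:

$$\frac\alpha2\int\psi_0f_n^2\,dp_*\le2\int f_n|x||\nabla f|\,dp_*+C\int_Bf^2dp_*\le\frac\alpha4\int\psi_0f_n^2\,dp_*+C\|v\|^2 .$$

Rearranging and letting $n\to\infty$ gives $\int\psi_0f^2dp_*\le C\|v\|^2$. Since $|1-\ell|^2\le\int f^2dp_*$, the function $h=(\sqrt r-1)^2p_*$ satisfies

$$\int\psi_0\,h\,dx\le C\|v\|^2 .$$

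Next, $\Phi(r)\le C(\sqrt r-1)^2(1+\ln_+r)$. From $p\le2p_*+2h$ we get $\ln_+r\le C\psi_0+\ln(1+h)$. Finally, $\int h\,dx\le2$ and

$$|\nabla h|\le(1+|\nabla U|)h+p_*|\nabla\sqrt r|^2.$$

Lemma 3 and the bound $\ln(2+|x|)\le C\psi_0$ now give

$$D\le C\int\psi_0h\,dx+C\int h\ln(1+h)\,dx\le C\|v\|^2 .\qquad∎$$
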